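# An Optimal Variance Bound for Metropolis Light Transport in Algebraic Scenes with Arbitrarily Small Lights

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a mutation strategy for Metropolis Light Transport that is fitted to the start-up paths and uses the scene only by evaluating paths. We analyze it for paths of bounded length whose contribution is bounded, lies below a member of a fixed semialgebraic family, and has an integral comparable to that member's. Once a degree parameter is large enough, $3N$ evaluations give an unbiased image with relative variance $O(1/N+1/(pN)^2)$, where $p$ is the probability of accepting a start-up path. The constant is large, but it does not depend on light source size or any other parameter of the family, even in the presence of reflected or singular caustics. When $N$ is at least $1/p$ and at least the number of pixels, no algorithm that only evaluates paths has a better worst-case rate.

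## 1 Introduction

Veach and Guibas [22] designed *Metropolis Light Transport* (MLT) for scenes in which few paths carry light. If a fraction $p$ of the paths does so, the relative variance of path tracing is of order $1/(pN)$. Independent samples drawn in proportion to the light would give $1/N$. The hope behind MLT is to approach the second figure.

Ashikhmin, Premože, Shirley and Smits [1] studied this question through the correlation between samples. They argued informally that the variance should stay bounded as a light shrinks, provided the mutations suit the paths involved. They also noted that a reflection of a caustic defeats the usual mutations, and asked for strategies that cope with such cases.

We give one strategy that covers every type of path in algebraic scenes of bounded complexity and bounded path length. Its relative variance is
$$O\Big(\frac1N+\frac1{(pN)^2}\Big),$$
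uniformly in the continuous parameters of the scene. Light size thus enters only through the second-order term, which is the square of the path tracer's variance. The strategy uses no derivatives and no formulas for the surfaces. The set of useful paths may be thin, curved, disconnected and singular.

Section 2 states the assumptions and the result and compares them with earlier work. Section 3 analyzes a single fit under a geometric hypothesis, which Section 4 verifies. Sections 5 and 6 add the start-up phase and the correlation between samples. We end with two lower bounds. The first shows that both terms are needed by algorithms that only evaluate paths. The second shows that scene-independent mutations of the random numbers cannot achieve the bound.

## 2 Comparison between fixed and fitted mutations

Following Kelemen et al. [17], we identify a path with the random numbers $x\in(0,1)^d$ from which a path tracer builds it. Its contribution is a Borel function $f$, scaled so that $0\le f\le1$. Put $p=\int f>0$ and $\pi=f/p$. A density and its measure share a symbol.

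We use a box filter, so the $Q$ pixels partition the cube into sets $\mathcal P_i$ of equal volume. Pixel $i$ has luminance $L_i=pQ\pi_i$, where $\pi_i=\pi(\mathcal P_i)$, and the average luminance is $\overline L=p$. We measure the error of estimates $\hat L_i$ by
$$\mathcal V=\frac1{(\overline LQ)^2}\sum_iE(\hat L_i-L_i)^2 .$$
For unbiased estimates this is the *relative variance*. The idealized uncorrelated bound of [1] is $V(\hat L_i)\le\overline LQL_i/N$, which gives $\mathcal V\le1/N$.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities.

**Definition 1** *A* family *is a semialgebraic function $F(c,x)\ge0$ of a real parameter vector $c$ and of $x\in(0,1)^d$. For $\kappa\ge1$, the contribution $f$ is* $(F,\kappa)$-admissible *if for some $c$*
$$f\le F(c,\cdot)\qquad\text{and}\qquad\int F(c,x)\,dx\le\kappa p .$$

Consider a fixed number of polygons or polynomial patches, with diffuse, specular or algebraic microfacet materials. Trace a bounded number of bounces, and sample directions by algebraic maps. Every step is defined by polynomial conditions, so the contribution is a family by the Tarski–Seidenberg theorem [3]. The vector $c$ holds the control points, refractive indices, roughnesses, aperture and light sizes. Arbitrary textures and black occluders may then be added, provided they only remove light and leave a fraction $1/\kappa$ of it.

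Our algorithm has one integer parameter $D$ and knows nothing else about $F$ or $c$. Arithmetic is exact, and cost is counted in evaluations of $f$. Throughout, $C_d$ denotes a constant depending only on $d$.

**Theorem 1** *For every family $F$ and every $\kappa$ there is a $D_0$ with the following property. For all $D\ge D_0$, all $N\ge1$ and all $(F,\kappa)$-admissible $f$, the algorithm of Sections 3, 5 and 6 makes at most $3N$ evaluations and returns unbiased estimates with*
$$\mathcal V\le C_dD^{10d}\Big(\frac1N+\frac1{(pN)^2}\Big).$$
*Each pixel with $L_i>0$ satisfies*
$$V(\hat L_i)\le C_dD^{10d}\Big(\frac{\overline LQL_i}{N}\log^{d+2}\frac2{\pi_i}+\frac{(\overline LQ)^2}{(pN)^2}\Big).$$

The mutations of [17] are *fixed*: the proposal on the cube does not depend on the scene. Manifold exploration [16], specular manifold sampling [23] and specular polynomials [11] handle specular chains by using derivatives or equations of the surfaces. Bernstein bounds [12] control variance by bounding the irradiance through tuples of known triangles. Path guiding [20] fits a sampling density to earlier paths, as we do. We know of no bound for such fitted densities that is uniform in light size.

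In statistics the corresponding problem is that of a target concentrating near a manifold. Random walk proposals degenerate in this limit [4], and manifold lifting [2] avoids this by using a differentiable model. The closest guarantee we know is due to Rudolf and Sprungk [21]. For Hessian-based proposals they obtain a uniform spectral gap for Gaussian targets. They also obtain uniform acceptance rates and jump distances for targets that approach a Gaussian around a point or a linear manifold. They leave nonlinear manifolds to future work.

Polynomials have been used to dominate the indicator of a known semialgebraic set [5] and to estimate a fixed support from samples [18]. Our fit plays a role similar to the *densifiers* of [6], which enclose an unknown Boolean set in one that is not much larger. We borrow Forster's normalization [13], and the idea of repeating it on the points not yet handled comes from halfspace learning (see [9]). The dimension count in Section 3 is a standard device of the polynomial method [15]. The new step is to combine these so that roots of random polynomials bracket an unknown thin set at its own scale.

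## 3 Single-Fit Analysis

The useful paths lie between algebraic hypersurfaces that we do not know. We will not try to locate them. Instead we construct polynomials that, for any given hypersurface of low degree, have a root between a typical path and that hypersurface.

We first isolate the geometric property that is needed. Write $x_{<j}=(x_1,\dots,x_{j-1})$.

**Definition 2** *A probability density $\nu$ on $(0,1)^d$ has* order $A\ge1$ *if the following holds for every $\tau\ge1$. There are nonzero polynomials $g_j(x_1,\dots,x_j)$, $1\le j\le d$, of degree at most $A$, and at most $A$ disjoint Borel sets, called* cells, *of total mass at least $1-e^{-\tau}$. Each cell has numbers $T_j\ge1$ and Borel functions $a_j,b_j$ of $x_{<j}$ such that, with $r_j=|x_j-a_j|$, every $x$ in the cell satisfies:*

*(a) $x_j$ lies strictly between $a_j$ and $b_j$, and $g_j(x_{<j},a_j)=g_j(x_{<j},b_j)=0$, for all $j$;*

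*(b) $|b_j-a_j|\le r_je^{A\tau T_j}$ for all $j$;*

*(c) $\nu(x)\le A\big/\prod_j(r_jT_j)$.*

Put $m_0=D^2\binom{2D+d}{d}$ and $m=m_0+D$. A *fit* takes $m$ points and does the following for each $j=1,\dots,d$.

1. *Balance.* Let $v(x)\in\mathbb R^M$, with $M=\binom{D+j}{j}$, list the monomials of degree at most $D$ in $x_1,\dots,x_j$. Find an invertible matrix $B$ such that the unit vectors $\psi(x)=Bv(x)/|Bv(x)|$ of the first $m_0$ points satisfy
$$\frac1{m_0}\sum\psi\psi^{\mathsf T}\preceq\frac2M I. \tag{1}$$

2. *Cut.* Draw $D$ independent standard Gaussian vectors $\zeta$ and form the polynomials $\langle\zeta,Bv(x)\rangle$. Given $x_{<j}$, view them as polynomials in $x_j$ and ignore any that vanish identically. The *cuts* are $0$, $1$ and their roots in $(0,1)$. For $D\ge2$ there are at most $2D^2$ cuts. Let $\ell_j(x)$ be the length of the gap between cuts that contains $x_j$, and let $\delta_j(x)$ be the distance from $x_j$ to the nearest cut. The *depth* of $x$ is $\lambda_j(x)=\log(\ell_j/\delta_j)$.

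3. *Record* the depths of the last $D$ points.

Forster's theorem [13] says that if at least $M$ vectors in $\mathbb R^M$ are given, and any $M$ of them are independent, then some $B$ makes the left side of (1) equal to $I/M$. The hypothesis holds almost surely for points drawn from a density, since each relevant determinant is a nonzero polynomial.

The fit defines a density $q$ on the cube by drawing $x_1,\dots,x_d$ in turn. To draw $x_j$, choose uniformly a gap, one of its ends, and one recorded depth $\lambda$. Step from that end into the gap by $\ell e^{-\lambda U}$, where $\ell$ is the gap's length and $U$ is uniform on $[0,1]$. This is the log-uniform perturbation of [22], with a fitted center and range. If some recorded $\lambda$ is at least $\lambda_j(x)$, then
$$q(x_j\mid x_{<j})\ge\frac1{4D^3\lambda\,\delta_j(x)}. \tag{2}$$

**Theorem 2** *There is an absolute constant $c_0\ge8$ such that the following holds. Let $\nu$ have order $A$, let $D\ge c_0d^2A$, and let $\mu\le e^\sigma\nu$ be a probability density, where $\sigma\ge1$. If $q$ is fitted to $m$ independent samples of $\mu$, then*
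$$E\,\mu\{x:\nu(x)>(D^5\sigma)^d\,q(x)\}\le\tfrac14 .$$

### Proof of the bound for a single fit

**Proof 2** Apply Definition 2 with $\tau=5\sigma$, and let $x$ be a further independent sample of $\mu$. We exclude five events. Each has probability at most $1/20$ when $c_0$ is large enough.

*First, $x$ lies in no cell.* This has probability at most $e^{\sigma-\tau}\le e^{-4}$.

*Second, $\psi(x)$ is close to the span of the hypersurface, for some $j$.* Fix $j$ and let $W$ be the span of all $Bv(y)$ with $g_j(y)=0$. Let $s=\deg g_j$. The multiples of $g_j$ of degree at most $D$ form a space of dimension $\binom{D-s+j}{j}$, and their coefficient vectors are orthogonal to every such $v(y)$. Hence
$$\frac{\dim W}{M}\le1-\prod_{i=1}^j\Big(1-\frac{s}{D+i}\Big)\le\frac{dA}{D}.$$
Let $\Pi_W$ be the orthogonal projection onto $W$, and call $\psi$ *close* if $|\Pi_W\psi|^2>1/2$. By (1), the average of $|\Pi_W\psi|^2$ over the first $m_0$ points is at most $2dA/D$. So at most a fraction $4dA/D$ of them are close.

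Closeness is the inequality $2|\Pi_WBv(x)|^2-|Bv(x)|^2>0$, of degree at most $2D$. The sets defined by such inequalities have VC dimension at most $\binom{2D+d}{d}$. For a class of VC dimension $k$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{k/m_0}$, with $C$ absolute [8, Chapters 3 and 4]. Because this bound is uniform, it allows $B$ to depend on the samples. Summing over $j$, the second event has probability at most $(4d^2A+Cd)/D$.

*Third, neither event above occurs, but for some $j$ there is no cut between $x_j$ and $a_j$, or none between $x_j$ and $b_j$.* Let $y=(x_{<j},a_j)$. By (a), $\psi(y)\in W$, so the angle between $\psi(x)$ and $\psi(y)$ is at least $45^\circ$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $180^\circ$ [14]. Each of the $D$ polynomials therefore changes sign between $x_j$ and $a_j$ with probability at least $1/4$.

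A sign change supplies a cut, since if the root is outside $(0,1)$ then $0$ or $1$ serves. The same argument applies to $b_j$. The third event has probability at most $2d(3/4)^D$.

*Fourth, $x$ lies in a cell and $\delta_j(x)<\eta r_j$ for some $j$, where $\eta=e^{-D\sigma}$.* Fix the polynomials, a cell and $j$. Integrate the bound (c) in the order $x_d,\dots,x_1$. By (a) and (b), $x_i$ lies on a prescribed side of $a_i$, and $\log r_i$ lies in an interval of length $A\tau T_i$. Each coordinate $i\ne j$ thus contributes at most $A\tau$.

Being within $\eta r_j$ of a given cut confines $\log r_j$ to an interval of length $\log\frac{1+\eta}{1-\eta}\le3\eta$. So coordinate $j$ contributes at most $6D^2\eta$. Summing over cells and coordinates, and using $\sigma^{d-1}e^\sigma\le e^{d\sigma}$, the probability is at most
$$e^\sigma dA^2(5A\sigma)^{d-1}\,6D^2e^{-D\sigma}\le6d\,D^{d+3}e^{d-D}.$$

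Call a point *regular* if it lies in a cell and, for every $j$, has both cuts sought in the third event and satisfies $\delta_j\ge\eta r_j$. The set of regular points does not depend on the last $D$ samples. A regular point has $\delta_j\le r_j$ and $\ell_j\le|b_j-a_j|$, so by (b)
$$\lambda_j\le5A\sigma T_j+D\sigma\le2D\sigma T_j. \tag{3}$$

*Fifth, $x$ is regular and, for some $j$, its depth exceeds that of every regular point of the same cell among the last $D$ samples.* This includes the case where there is no such point. Given the polynomials, $x$ and those samples are exchangeable. For a fixed cell and $j$, at most one of the $D+1$ points is a regular point of the cell strictly deeper than all the other such points. The probability is therefore at most $dA/(D+1)$.

If none of the five events occurs, then $x$ is regular. By (3), each $j$ then has a recorded depth in $[\lambda_j(x),2D\sigma T_j]$. Now (2) and (c) give
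$$q(x)\ge\prod_j\frac1{8D^4\sigma T_jr_j}\ge\frac{\nu(x)}{A(8D^4\sigma)^d}\ge\frac{\nu(x)}{(D^5\sigma)^d}.\qquad\square$$

## 4 Geometric Analysis

Theorem 2 depends on the scene only through the order $A$. This section shows that the order stays bounded however the parameters degenerate.

**Theorem 3** *For every family $F$ there is an $A$ such that $F(c,\cdot)/\int F(c,x)\,dx$ has order $A$ whenever the integral is positive and finite.*

### Proof of the uniform bound on the order

In this section the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $F$. We use cylindrical decomposition [3] and the semialgebraic case of the preparation theorem of van den Dries and Speissegger [10]:

> For a semialgebraic function $G(u,y)$ on $\mathbb R^n\times\mathbb R$, the domain has a finite semialgebraic partition with the following property. On each part there are semialgebraic functions $a(u)$, $\theta(u)$ and a rational $\alpha$ such that $y\ne\theta(u)$ and $G$ equals $a(u)|y-\theta(u)|^\alpha$ times a factor in $[1/2,2]$.

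Finitely many functions can be given the same center $\theta$. Indeed, where $|y-\theta|\le|y-\theta'|$ we have $|y-\theta'|\asymp\max(|y-\theta|,|\theta-\theta'|)$, so a further subdivision removes $\theta'$. The use of preparation to study integrals with parameters goes back to Lion and Rolin [19].

**Proof 3** *Step 1: monomial form.* Apart from a set that is null for each $c$, the set $\{F>0\}$ is a finite disjoint union of *pieces*
$$c\in S_0,\qquad\Lambda_j<r_j<U_j\quad(1\le j\le d),\qquad r_j=s_j(x_j-\theta_j),$$
with the following properties. The set $S_0$ is semialgebraic and $s_j=\pm1$. The functions $\theta_j,\Lambda_j,U_j$ are semialgebraic in $(c,x_{<j})$, with $U_j>0$. Either $\Lambda_j\equiv0$ or $0<\Lambda_j\le U_j/e$. Finally, $F$ is comparable to a monomial $a(c)\prod r_i^{\alpha_i}$, while $U_j$ and each nonzero $\Lambda_j$ are comparable to such monomials in $r_1,\dots,r_{j-1}$.

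We prove this by induction on $d$, for any finite list of positive semialgebraic functions on a semialgebraic set. The case $d=0$ is trivial. Prepare the list in $x_d$ with a common center, take a cylindrical decomposition, and discard the graphs. What remains are sets
$$\{u\in S,\ \Lambda(u)<s(x_d-\theta(u))<U(u)\},\qquad u=(c,x_{<d}),\quad0\le\Lambda<U<\infty.$$
Split $S$ according to whether $\Lambda=0$, $0<\Lambda\le U/e$, or $\Lambda>U/e$. In the last case $|x_d-\theta|\asymp U$, so every listed function is comparable to a function of $u$ alone. We may then move the center to $\theta+s\Lambda$, which changes the bounds to $0$ and $U-\Lambda$. Now apply the induction hypothesis on each base to the coefficients $a(u)$, the upper bound, and the lower bound if it is nonzero.

*Step 2: logarithmic coordinates.* Fix a piece and $c\in S_0$ with $\int F<\infty$, and put $t_j=\log r_j$. Then
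$$F\prod_jr_j\asymp e^{\varphi_d(t)},\qquad\log U_j=u_j(t_{<j})+O(1),\qquad\log\Lambda_j=l_j(t_{<j})+O(1),$$
the last when $\Lambda_j\ne0$. Here $\varphi_d,u_j,l_j$ are affine, with slopes independent of $c$. The change of variables is triangular, so $F\,dx\asymp e^{\varphi_d}dt$.

For $j=d,\dots,1$, let $\gamma_j$ be the coefficient of $t_j$ in $\varphi_j$. Obtain $\varphi_{j-1}$ by substituting $t_j=u_j$ if $\gamma_j\ge0$, and $t_j=l_j$ if $\gamma_j<0$. The range of $t_j$ has length at least one, so $\int e^{\varphi_j}dt_j\gtrsim e^{\varphi_{j-1}}$. If we ever met $\gamma_j\le0$ together with $\Lambda_j\equiv0$, this integral would diverge, and so would $\int F$. Hence $l_j$ exists whenever $\gamma_j\le0$.

Call $j$ *flat* if $\gamma_j=0$, and for flat $j$ put $H_j=\log(U_j/\Lambda_j)\ge1$. Replace $t_j$ by
$$z_j=\log U_j-t_j\ \ (\gamma_j>0),\qquad z_j=t_j-\log\Lambda_j\ \ (\gamma_j<0),\qquad\xi_j=\frac{t_j-\log\Lambda_j}{H_j}\ \ (\gamma_j=0).$$
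Then $z_j>0$ and $0<\xi_j<1$, and the range of $(\xi,z)$ contains the open unit cube. Since $\varphi_j-\varphi_{j-1}=-|\gamma_j|z_j+O(1)$ for nonflat $j$, we have
$$F\prod_jr_j\asymp e^{\varphi_0-\sum|\gamma_j|z_j},\qquad F\,dx\asymp e^{\varphi_0-\sum|\gamma_j|z_j}\prod_{j\text{ flat}}H_j\;d\xi\,dz. \tag{4}$$

*Step 3: the numbers $T_j$.* Write $|z|=\sum z_j$, and call a polynomial *multiaffine* if it has degree at most one in each variable. For flat $j$,
$$t_j=(1-\xi_j)\,l_j(t_{<j})+\xi_j\,u_j(t_{<j})+O(1).$$
For other $j$, $t_j$ equals $u_j(t_{<j})$ or $l_j(t_{<j})$ up to $O(1+z_j)$. By induction, $t_j$ is a multiaffine polynomial in the $\xi_i$ with $i\le j$, up to $O(1+|z|)$. Thus for flat $j$
$$H_j=\omega_j(\xi)+O(1+|z|)$$
with $\omega_j$ multiaffine. Let $T_j$ be the larger of $1$ and the maximum of $\omega_j$ on the closed unit cube. For nonflat $j$ let $T_j=1$. Then $H_j\lesssim T_j(1+|z|)$.

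Because $H_j\ge1$, the polynomial $\omega_j$ is bounded below on the cube by a constant. If all $\xi_i\in[1/3,2/3]$, its value is an average of its values at the vertices, with weights at least $3^{-d}$. Its maximum is attained at a vertex. So if in addition all $z_i<1$, then $H_j\ge\max(1,\,3^{-d}T_j-O(1))\gtrsim T_j$. Integrating (4) over this box gives
$$e^{\varphi_0}\prod_jT_j\lesssim\int F. \tag{5}$$

*Step 4: the cells.* By (4), (5) and the upper bound on $H_j$, the part of the piece with $|z|>Z$ carries a fraction $O(e^{-\gamma Z})$ of $\int F$. Here $\gamma>0$ depends only on $F$. Take $Z$ to be a large constant times $\tau$, and let the cells be the parts with $|z|\le Z$. Together they miss mass at most $e^{-\tau}$.

Put $a_j=\theta_j$. Put $b_j=\theta_j+s_jU_j$ if $\gamma_j\ge0$, and $b_j=\theta_j+s_je^{Z+1}\Lambda_j$ otherwise. Then $x_j$ lies strictly between them. The quantity $\log(|b_j-a_j|/r_j)$ is at most $Z+1$ for nonflat $j$, and at most $H_j\lesssim T_j(1+Z)$ for flat $j$. This is (b). Property (c) follows from (4) and (5).

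The graphs of $a_j$ and $b_j$ are slices of fixed semialgebraic sets at the parameter value $(c,e^{Z+1})$. They are therefore described by boundedly many polynomials of bounded degree. At each point of a graph, one of these polynomials that is not identically zero must vanish, since otherwise the point would be interior to the graph. The product of the nonzero polynomials, over all cells, is the $g_j$ required in (a). $\square$

## 5 Start-up fitting

One fit may miss a quarter of the light. We therefore fit repeatedly, each time to paths that have been missed so far.

Draw $N$ uniform points and keep each $x$ with probability $f(x)$. Given their number $n$, the kept points, or *seeds*, are independent samples of $\pi$. Put $\hat p=n/N$. If $n=0$, let $q\equiv1$. Otherwise reserve the first seed for starting the chain. From the others form batches of sizes $2,4,\dots,2^K$, with $K\ge0$ as large as possible.

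Let $R_1$ be the whole cube. For $k=1,\dots,K$, fit $q_k$ to the first $m$ seeds of batch $k$ that lie in $R_k$. If there are fewer than $m$, let $q_k\equiv1$. Then put
$$R_{k+1}=\{x\in R_k:f(x)>\hat p\,(D^7k)^d\,q_k(x)\}.$$
Membership is tested only at seeds, where $f$ is already known. The final proposal $q$ is the mixture that gives $q_k$ the weight $1/(2k(k+1))$. The remaining weight, which is at least $1/2$, goes to the uniform density.

For a Borel set $S$ write $\chi(S)=\int_S\pi^2/q$, and let $\chi$ be its value on the whole cube.

**Theorem 4** *Suppose that $\pi\le\kappa\nu$, where $\nu$ has order $A$, and that $D\ge c_0(d^2A+\kappa)$. Then every fixed $S$ with $\pi(S)>0$ satisfies*
$$E\chi(S)\le C_dD^{10d}\Big(\pi(S)\log^{d+2}\frac2{\pi(S)}+\frac1{p^2N}\Big).$$

**Proof 4** We always have $\pi/q\le2/p$. By Chebyshev's inequality, $|\hat p-p|>p/2$ has probability at most $4/(pN)$. This event contributes at most $8/(p^2N)$. From now on condition on a value of $n$ with $|\hat p-p|\le p/2$.

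Let $\rho_k=\pi(R_k)$. We claim that, given everything before batch $k$,
$$E\rho_{k+1}\le\rho_k/4+m2^{-k}. \tag{6}$$
This is clear if $\rho_k<2^{-k}$. Otherwise let $\mu$ be $\pi$ conditioned on $R_k$, so that $\mu\le\kappa2^k\nu\le e^{Dk}\nu$.

If the batch has at least $m$ seeds in $R_k$, the first $m$ are independent samples of $\mu$. Also $f\le2\hat p\kappa\nu\le\hat pD\nu$, so every point of $R_{k+1}$ has $\nu>(D^6k)^dq_k$. Theorem 2 with $\sigma=Dk$ bounds the contribution of this case by $\rho_k/4$.

For the other case, use the identity
$$\rho\,\Pr\big(\mathrm{Bin}(b,\rho)=i\big)=\frac{i+1}{b+1}\Pr\big(\mathrm{Bin}(b+1,\rho)=i+1\big).$$
Summing over $i<m$ with $b=2^k$ bounds its contribution by $m2^{-k}$. This proves (6). Induction then gives $E\rho_k\le4m2^{-k}$ for $k\le K+1$.

Since $2^{K+1}>n/2\ge pN/4$, we have $E\rho_{K+1}\le16m/(pN)$. The set $R_{K+1}$ therefore contributes at most $32m/(p^2N)$.

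On $R_k\setminus R_{k+1}$ the definitions give $\pi/q\le8D^{7d}k^{d+2}$. With $k_0=\lceil\log_2(2/\pi(S))\rceil$, these sets together contribute at most
$$8D^{7d}\Big(k_0^{d+2}\pi(S)+4m\sum_{k>k_0}k^{d+2}2^{-k}\Big)\le C_dD^{7d}m\,k_0^{d+2}\pi(S).$$
The result follows because $m\le C_dD^{d+2}$ and $8d+2\le10d$. $\square$

## 6 Correlated Analysis

Put $w=\pi/q$. The *fitted mutation* proposes $y\sim q$ and moves from $x$ to $y$ with probability $\min(1,w(y)/w(x))$. This ratio does not involve $p$.

Run the chain for $N$ states from the reserved seed, and let $X_i$ count those in pixel $i$. Independently, let $\tilde p$ be the average of $f/q$ over $N$ samples of $q$. The output is
$$\hat L_i=\frac{\tilde p\,QX_i}{N}.$$
If there were no seeds, output instead the path tracing estimate from $N$ new paths. In either case at most $3N$ evaluations are made in total.

The recursion for correlations in [1] treats the indicator sequence of a pixel as a Markov chain, which in general it is not. We use the Dirichlet form instead. The next bound is a finite-sample form of the known connection between independence samplers and importance sampling [7].

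**Theorem 5** *Fix $q$. Consider a chain started from $\pi$ that makes the fitted mutation with probability $\beta>0$, and otherwise makes any fixed $\pi$-reversible move. The fraction of its first $N$ states that lie in $S$ has variance at most $2\big(\chi(S)+\pi(S)\chi\big)/(\beta N)$.*

**Proof 5** Let $P$ be the transition operator on $L^2(\pi)$. Its Dirichlet form satisfies
$$\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle\ge\frac\beta2\iint\frac{(\phi(x)-\phi(y))^2}{\max(w(x),w(y))}\,\pi(dx)\pi(dy).$$
Let $h=1_S-\pi(S)$. Then
$$\langle h,\phi\rangle=\frac12\iint(1_S(x)-1_S(y))(\phi(x)-\phi(y))\,\pi(dx)\pi(dy).$$
Apply the Cauchy–Schwarz inequality, and bound the maximum of the weights by their sum. This gives
$$\langle h,\phi\rangle^2\le G\,\mathcal E(\phi),\qquad G=\big(\chi(S)+\pi(S)\chi\big)/\beta .$$
For $\eta>0$ take $\phi=((1+\eta)I-P)^{-1}h$. Then $\mathcal E(\phi)\le\langle h,\phi\rangle$, so $\langle h,\phi\rangle\le G$. Letting $\eta\downarrow0$ shows that the spectral measure $e_h$ of $h$ satisfies $\int(1-\lambda)^{-1}de_h\le G$. The variance is
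$$\int\frac1{N^2}\sum_{k,l=0}^{N-1}\lambda^{|k-l|}\,de_h(\lambda), \tag{7}$$
and on $[-1,1)$ the integrand lies between $0$ and $2/(N(1-\lambda))$. $\square$

### Proof of the variance bound for the image

**Proof 1** By Theorem 3, an admissible $f$ has $\pi\le\kappa\nu$ for a density $\nu$ whose order $A$ depends only on $F$. Take $D_0=c_0(d^2A+\kappa)$.

Condition on $n\ge1$ and on $q$. The reserved seed still has distribution $\pi$. The factors $\tilde p/p$ and $X_i/N$ are independent, with means $1$ and $\pi_i$, so $\hat L_i$ is conditionally unbiased. Moreover $V(\tilde p/p)\le\chi/N$ and $E(X_i/N)^2\le\pi_i$. Theorem 5 with $\beta=1$ gives
$$\frac{V(\hat L_i)}{(\overline LQ)^2}=V\Big(\frac{X_i}N\Big)+V\Big(\frac{\tilde p}p\Big)E\Big(\frac{X_i}N\Big)^2\le\frac{2\chi(\mathcal P_i)+3\pi_i\chi}{N}. \tag{8}$$
When $n=0$, the path tracing estimate is unbiased and obeys the same bound with $q\equiv1$.

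The conditional mean is always $L_i$, so we may average (8) over the start-up phase. Theorem 4, applied to $\mathcal P_i$ and to the whole cube, gives the bound for one pixel. Summing (8) first gives $\mathcal V\le5E\chi/N$, and hence the bound for the image. $\square$

Theorem 5 also shows that the fitted mutation can be added to an existing reversible sampler on the cube. The bounds then grow by at most a factor $1/\beta$.

## 7 Discussion

### Comparison with path tracing and other algorithms

If $f$ takes only the values $0$ and $1$, path tracing has $\mathcal V=(1/p-\sum\pi_i^2)/N$. For small $p$ it needs about $1/(p\mathcal V)$ paths to reach a given $\mathcal V$. Theorem 1 needs $O(1/\mathcal V+1/(p\sqrt{\mathcal V}))$. Neither term can be improved in general.

**Theorem 6** *Let $d\ge3$ and let the pixels form a grid in $(x_1,x_2)$. Let $F$ be the family of sums of two indicators of axis-parallel boxes. Suppose that $0<p_0\le1/2$ and $N\ge\max(Q,1/p_0)$. For every algorithm that sees $f$ only through $N$ evaluations, even a randomized, adaptive or biased one, some $(F,2)$-admissible $f$ with $p_0/2\le p\le2p_0$ gives*
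$$\mathcal V\ge c_1\Big(\frac1N+\frac1{(pN)^2}\Big),$$
*where $c_1>0$ is absolute.*

**Proof 6** Let $J=Q\lceil2N/Q\rceil$, so that $2N\le J\le3N$. It suffices to obtain each term separately.

Divide $\{x_d<p_0\}$ into $J$ boxes of equal volume, each within one pixel. On each box independently, let $f$ be $1/2$ or $1$ with equal probability, and let $f=0$ elsewhere. At least $J/2$ boxes are never evaluated. Given what the algorithm has seen, their integrals are independent, each with variance $(p_0/J)^2/16$. Since $p\le p_0$, the average of $\mathcal V$ is at least $1/(32J)\ge1/(96N)$.

Next divide $\{x_d>1/2\}$ in the same way into $J$ boxes of volume $b=1/(2J)$. Let $f_0$ be the indicator of $\{x_d<p_0\}$. On input $f_0$, some box is evaluated with probability at most $1/2$. Add its indicator to $f_0$ to obtain $f_1$.

With probability at least $1/2$ the algorithm returns the same image for both inputs, although one pixel integral differs by $b$. For one of them, the mean squared error of that integral is at least $b^2/8\ge1/(288N^2)$. Dividing by $p^2$ gives the second term. $\square$

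### Fixed mutations

Consider a linearized model of a reflected caustic, with $d=4$. The screen position is $(x_1,x_2)$, and $(x_3,x_4)$ is the direction chosen at the diffuse vertex. The light is reached through a window of width $\varepsilon$ that moves with the screen position. For $a,b\in[0,1]^2$, let $f_{a,b}$ be the indicator of
$$\|x_3-a_1x_1-b_1\|<\varepsilon/2,\qquad\|x_4-a_2x_1-b_2\|<\varepsilon/2,$$
where $\|\cdot\|$ is the distance to the nearest integer. These functions belong to one family, $p=\varepsilon^2$, and the true image is constant.

**Theorem 7** *Let $0<\varepsilon\le1/16$, and let $\Gamma(x,dy)$ be any proposal kernel that does not depend on $a,b$. It may depend on $\varepsilon$. For some $a,b$, the fraction of $N$ states of the stationary Metropolis–Hastings chain that lie in the left half of the screen has variance at least $c_2\min(1,1/(pN))$, where $c_2>0$ is absolute.*

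**Proof 7** Choose $a,b$ uniformly, and fix $x,y$ with $\Delta=x_1-y_1\ne0$. For both points to meet the first constraint we need $\|x_3-y_3-a_1\Delta\|<\varepsilon$, which has probability at most $2\varepsilon/|\Delta|$. Given $a_1$, the point $x$ meets it with probability $\varepsilon$. The second constraint is independent of the first, so $E[f_{a,b}(x)f_{a,b}(y)]\le4\varepsilon^4/\Delta^2$.

For $\phi=x_1-1/2$, the Dirichlet form satisfies
$$\mathcal E(\phi)\le\frac1{2\varepsilon^2}\iint f_{a,b}(x)f_{a,b}(y)\,\Delta^2\,\Gamma(x,dy)\,dx .$$
Hence some $a,b$ give $\mathcal E(\phi)\le2p$.

Let $\Pi$ be the chain's spectral projection onto $[1-128p,1]$. Then $(I-\Pi)\phi$ has $L^2(\pi)$ norm at most $1/8$. Under $\pi$ the coordinate $x_1$ is uniform, so $h=\operatorname{sign}\phi$ has $\langle h,\phi\rangle=1/4$. Therefore $\langle\Pi h,\phi\rangle\ge1/8$. Since $\langle\phi,\phi\rangle=1/12$, the spectral measure of $h$ gives that interval mass at least $3/16$.

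On that interval $\lambda\ge1/2$, and $\lambda^k\ge1/2$ for $k\le1/(256p)$. So the integrand of (7) is at least a constant times $\min(1,1/(pN))$ there. The indicator of the left half is $(1-h)/2$, and the claim follows. $\square$

For this feature of the image, every fixed mutation has a worst case of the same order as path tracing. By Theorems 4 and 5, the fitted mutation gives the same quantity variance $O(1/N+1/(pN)^2)$.

### Scene size and arithmetic cost

A mixture of $J$ densities of order $A$ has order $JA$. To see this, assign each point to a component of largest weighted density, where the mixture is at most $J$ times that weighted density. Use each component's cells for the parameter $J\tau$, restricted to its assigned points, and multiply the polynomials $g_j$. The missed mass is at most $Je^{-J\tau}\le e^{-\tau}$.

It follows that, for fixed path length and primitives of bounded degree, the constants are polynomial in the number of primitives. There are polynomially many sequences of primitives and visibility tests, each described by boundedly many polynomials of bounded degree. A cylindrical decomposition adapted to them has polynomially many parts, each of bounded complexity [3]. The contribution is thus a sum of polynomially many members of one family.

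A matrix satisfying (1) can be found with a number of arithmetic operations polynomial in $m$ [9]. If finding the real roots of a univariate polynomial counts as one operation, the work outside the path evaluations is $C_dD^{O(d)}N\log(2N)$.

### Limitations

The constants proved here are far too large to predict practical performance, and the method has not been implemented. Rounding error is not analyzed, and the bounds are not uniform in path length. Theorems 6 and 7 do not apply to methods that consult the geometry directly, such as the path-space mutations of [16, 22].
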